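# Lower Bounds for the Differential Equations of the Airy Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of the spectrum of the Gaussian Unitary Ensemble, the probability $E(n;I)$ that a set $I$ contains exactly $n$ eigenvalues is given by the Fredholm determinant of the Airy kernel. Tracy and Widom found differential equations for this determinant and, for a half-line, a formula in terms of a Painlevé transcendent. We determine how far these can be improved. Let $I$ be a finite union of intervals, bounded below, with $m\ge1$ finite end-points, and regard $E(n;I+s)$ as a function of $s$. We prove that these functions, for all $n$ and $I$, are algebraically independent over $\mathbb C(s)$. The least order of an algebraic differential equation for $E(n;I+s)$ is $2m+1$ if $n=0$ and $2m(n+1)$ if $n\ge1$. For the distribution function of the $k$th largest eigenvalue it is $2k+1$. Finally, $E(n;I+s)$ can be built from Painlevé transcendents of algebraic arguments and their derivatives, by algebraic operations, quadratures and exponentials, only when $m=1$ and $n=0$.

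## I. Introduction

This paper gives sharp lower bounds for the differential equations satisfied by the level-spacing distributions at the edge of the spectrum. Let $K$ be the operator with kernel

$$K(x,y)=\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}.$$

Throughout, $I$ is a nonempty finite union of open intervals with disjoint closures. It is bounded below, and its finite end-points are $a_1<\dots<a_m$. Thus $m=1$ for a half-line and $m=2$ for a bounded interval. We let $K$ act on the translate $I+s$ and put

$$D(s;\lambda)=\det(1-\lambda K)=\sum_{n\ge0}E(n;I+s)(1-\lambda)^n,\qquad q_j(s;\lambda)=\sqrt\lambda\,\big((1-\lambda K)^{-1}\mathrm{Ai}\big)(a_j+s).$$

These are meromorphic functions of $s\in\mathbb C$. A prime will denote $d/ds$.

Tracy and Widom [1] found a system of P.D.E.'s which determines $D$ for every $I$. For $I=(0,\infty)$ they reduced it to

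$$q''=sq+2q^3,\qquad D=\exp\Big(-\int_s^\infty(x-s)\,q(x;\lambda)^2\,dx\Big),\tag{1}$$

and they reached $E(n;I+s)$ by differentiating $n$ times with respect to $\lambda$. Each further end-point and each differentiation brings in new unknown functions. It is natural to ask whether they are all needed, and whether a bounded interval, or the second largest eigenvalue, has a formula like (1). We answer with three theorems. None of them requires the end-points to be generic.

The first says that there are no hidden relations among the unknowns.

**Theorem 1.** *Let $(I,\lambda)$ range over all pairs with $\lambda\in\mathbb C\setminus\{0\}$, one value of $\sqrt\lambda$ being fixed for each. The functions*

$$D,\qquad \partial_\lambda^lq_j,\qquad \partial_\lambda^lq_j'\qquad(1\le j\le m,\ l\ge0)$$

*of all these pairs together are algebraically independent over $\mathbb C(s)$. The functions $E(n;I+s)$, for all $n$ and $I$, are also algebraically independent over $\mathbb C(s)$.*

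The second concerns a single function

$$f(s)=\sum_{l=0}^nc_l\,E(l;I+s),\qquad c_l\in\mathbb C,\quad c_n\ne0.\tag{2}$$

The *order* of a function $f$ is the least $r$ such that $P(s,f,f',\dots,f^{(r)})=0$ for some nonzero complex polynomial $P$.

**Theorem 2.** *The order of (2) is $2m(n+1)+1$ if $c_0\neq0$, and $2m(n+1)$ if $c_0=0$.*

So the distribution function of the $k$th largest eigenvalue has order $2k+1$, and the probability that $(s,s+b)$ is empty has order 5 for every $b>0$.

The third says that (1) is the only formula of its kind. Here fields consist of meromorphic functions on some domain. Say that $f$ has a *Painlevé formula* if it lies in a field obtained as follows. First adjoin to $\mathbb C(s)$ finitely many functions of order at most 2, with their derivatives. Then adjoin algebraic elements, integrals and exponentials, finitely many times. The first step admits every Painlevé transcendent evaluated at an algebraic function of $s$.

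**Theorem 3.** *(a) Let $\mathbb C(s)=M_0\subset\dots\subset M_r$ be differential fields. Suppose each $M_{i+1}$ either has transcendence degree less than $2m$ over $M_i$, or is generated over $M_i$ by a solution of a linear differential system with coefficients in $M_i$. Then the function (2) is not in $M_r$.*

*(b) The function (2) has a Painlevé formula if and only if $m=1$ and $n=0$.*

For $m\ge2$, part (a) excludes even Painlevé transcendents nested inside one another and combined with linear equations of any order. For $m=1$ linear equations cannot be admitted in (b), since they are what differentiation of (1) with respect to $\lambda$ produces.

The closest earlier work concerns the single equation (1). Its irreducibility [2,3] essentially contains the case $m=1$, $n=0$ of Theorems 2 and 3. Casale and Weil [4] reproved irreducibility from the Galois group of the third variational equation along $q=0$, in the framework of [5]. We take that idea from them, and for $m=1$ Proposition 1 below should be regarded as essentially theirs. (For independence of distinct Painlevé transcendents with generic parameters see [6], and for an independence theorem for the Airy function, its derivative and its integral see [7].) We compute the groups for every $m$ and all orders. We then transfer this information from the zero solution to the solutions of random matrix theory, using their rapid decay as $s\to+\infty$. We know of no earlier proof of Theorem 2 or Theorem 3(b) for any $(m,n)\neq(1,0)$.

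We use standard Picard–Vessiot theory [8]. Unless another base is named, transcendence degrees are taken over $\mathbb C(s)$. The order of $f$ is the transcendence degree of $\mathbb C(s)\langle f\rangle=\mathbb C(s,f,f',\dots)$.

## II. The system of O.D.E.'s

Put $\epsilon_j=(-1)^{j-1}$. Define $p_j$ as $q_j$ was defined, with $\mathrm{Ai}'$ in place of $\mathrm{Ai}$, and let

$$u=\lambda\big(\mathrm{Ai},(1-\lambda K)^{-1}\mathrm{Ai}\big),\qquad v=\lambda\big(\mathrm{Ai},(1-\lambda K)^{-1}\mathrm{Ai}'\big).$$

Summing the P.D.E.'s of [1] over the finite end-points gives

$$q_j'=p_j-uq_j,\quad p_j'=(s+a_j-2v)q_j+up_j,\quad u'=-\sum\epsilon_jq_j^2,\quad v'=-\sum\epsilon_jp_jq_j,$$

$$(\log D)'=\sum\epsilon_j\big(p_j^2-(s+a_j)q_j^2-2up_jq_j+2vq_j^2\big).$$

By the Neumann series, $q_j,p_j,u,v$ and $\log D$ decay faster than any power of $s$ as $s\to+\infty$. Since $K(x,y)^2\le K(x,x)K(y,y)$ and $K(x,x)=O(\mathrm{Ai}(x)^2)$, the series also gives

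$$q_j=\sqrt\lambda\,\mathrm{Ai}(s+a_j)\,(1+o(1)).\tag{3}$$

These estimates are locally uniform in $\lambda\ne0$, so they may be differentiated in $\lambda$.

Set $x_j=\sqrt{\epsilon_j}\,q_j$, $y_j=x_j'$ and $\rho=\sum x_j^2$. The functions $u^2-2v$ and $\rho$ have the same derivative and vanish at $+\infty$, so they are equal. It follows that

$$x_j'=y_j,\qquad y_j'=(s+a_j+2\rho)\,x_j,\tag{4}$$

$$(\log D)'=R:=\sum\big(y_j^2-(s+a_j)x_j^2\big)-\rho^2.\tag{5}$$

(This is the coupled Painlevé II system of Claeys and Doeraene [9].) It is Hamiltonian, with $H=R/2$ and $\omega=\sum dx_j\wedge dy_j$.

Differentiating $D$ in $\lambda$ requires no further integration. To see this, put

$$R_j=y_j^2-(s+a_j+\rho)x_j^2-\sum_{k\ne j}\frac{(x_jy_k-x_ky_j)^2}{a_j-a_k},\qquad W=\frac23\sum_j\big((s+a_j)R_j-x_jy_j\big).$$

Then $\sum R_j=R$, and (4) gives $R_j'=-x_j^2$. Hence

$$W'=2R-2\sum y_j^2,\qquad \Big(2\sum y_j\,\partial_\lambda x_j\Big)'=\partial_\lambda\Big(2\sum y_j^2-R\Big).$$

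Integrating from $+\infty$, we obtain $\partial_\lambda\log D=2\sum y_j\partial_\lambda x_j+\partial_\lambda W$. (For $m=1$ this is the relation between the determinant and the classical action used in [10].)

Let $\theta=2\sum y_j\,dx_j+dW$, where $d$ is taken at fixed $s$. This polynomial 1-form is not zero, since $d\theta=-2\omega$. Put $\lambda=1-t$, write $\gamma(t)=\sum\gamma_lt^l$ for the point $(x,y)$ and $D(t)=\sum E_lt^l$ for the determinant, and let a dot denote $\partial_t$. Thus $E_l=E(l;I+s)$. We have shown that

$$\dot D/D=\theta_\gamma(\dot\gamma),\tag{6}$$

and so, for $l\ge1$,

$$E_l/E_0=\theta_{\gamma_0}(\gamma_l)+\text{a polynomial in }s,\gamma_0,\dots,\gamma_{l-1}.\tag{7}$$

## III. The variational equations

Let $\Sigma$ be the group generated by the $m$ sign changes $(x_j,y_j)\mapsto(-x_j,-y_j)$. Let $\mathcal P=\bigoplus\mathcal P_d$ be the $\Sigma$-invariant polynomials in $\mathbb C[x,y]$, graded by degree. Under $SL_2^m$ the space $\mathcal P_d$ is the sum of the pairwise inequivalent irreducible modules $\bigotimes_j\mathrm{Sym}^{d_j}$, with all $d_j$ even and $\sum d_j=d$. Write

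$$X_h=\sum_j\big(h_{y_j}\partial_{x_j}-h_{x_j}\partial_{y_j}\big),\qquad\delta=\partial_s+X_H .$$

Let $\Gamma_N$ be the algebraic group of $N$-jets of invertible maps $(\mathbb C^{2m},0)\to(\mathbb C^{2m},0)$ which commute with $\Sigma$ and preserve $\omega$ modulo terms of degree at least $N$. It is an extension of $\Gamma_1=SL_2^m$ by a unipotent group, so it is connected. Its Lie algebra consists of the $X_h$ with $h\in\bigoplus_{2\le d\le N+1}\mathcal P_d$.

Let $\Phi$ be the $N$-jet at the origin of the flow of (4) from time $0$ to time $s$. Its coefficients are entire functions. They generate a field $L_N$ over $\mathbb C(s)$, and $\Phi\in\Gamma_N(L_N)$. Modulo terms of degree greater than $N$,

$$(P\circ\Phi)'=(\delta P)\circ\Phi.\tag{8}$$

So the matrix of $P\mapsto P\circ\Phi$ is a fundamental matrix of a linear system over $\mathbb C(s)$, and $L_N$ is its Picard–Vessiot field. A Galois automorphism $\sigma$ acts by $\sigma\Phi=\Phi\circ g_\sigma$ with constant $g_\sigma\in\Gamma_N$. This identifies the Galois group with a closed subgroup $G_N\subset\Gamma_N$, and truncation maps $G_N$ onto $G_{N'}$ for $N'<N$.

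**Proposition 1.** *$G_N=\Gamma_N$ for all $N$.*

*Proof.* **The case $N=1$.** The field $L_1$ is generated by the solutions of the equations $\psi''=(s+a_j)\psi$ and their derivatives. Each equation has group $SL_2$ [8]. Suppose $G_1\ne SL_2^m$. A subalgebra of $\mathfrak{sl}_2^m$ which maps onto every pair of factors is the whole algebra. So for some $j<k$ the Lie algebra of $G_1$ projects onto the graph of an isomorphism between the $j$th and $k$th factors.

This graph is normalized by $G_1$, and the adjoint representation is $\mathrm{Sym}^2$. We therefore get a $G_1$-isomorphism $T:\mathcal W_k\to\mathcal W_j$, where $\mathcal W_j$ is spanned by $\mathrm{Ai}^2,\mathrm{AiBi},\mathrm{Bi}^2$ evaluated at $s+a_j$. By Cramer's rule, $Tw=r_0w+r_1w'+r_2w''$ with unique $r_i\in L_1$. The $r_i$ are Galois invariant and hence rational. Taking $w=\mathrm{Ai}(s+a_k)^2$ gives a nonzero element of $\mathcal W_j$ which is $o(\mathrm{Ai}(s+a_j)^2)$ at $+\infty$. There is no such element. (This group also appears in [11].)

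**The case $N=3$.** Write $H=H_2+H_4$ with $H_4=-\rho^2/2$, and let $\Phi_1$ be the linear part of $\Phi$. Then

$$\Phi=\Phi_1\circ(\mathrm{id}+X_Q),\qquad Q=\int_0^sH_4\circ\Phi_1\,ds.$$

The kernel of $G_3\to G_1$ consists of the maps $\mathrm{id}+X_h$ with $h$ in an $SL_2^m$-submodule $U$ of $\mathcal P_4$. It acts by $Q\mapsto Q+h$.

Suppose $U$ omits an irreducible summand $V$, the one containing $x_j^2x_k^2$, where $j=k$ is allowed. Then $U$ has zero projection on $V$, so the component $Q_V$ has coefficients in $L_1$. The $V$-component of $H_4$ is a nonzero multiple of $x_j^2x_k^2$. Hence $P=Q_V\circ\Phi_1^{-1}$ solves

$$(\partial_s+X_{H_2})P=c\,x_j^2x_k^2\tag{9}$$

with a constant $c\ne0$. The solutions $(P,c)\in(L_1\otimes V)\times\mathbb C$ of (9) form a finite-dimensional representation of $G_1=SL_2^m$, on which $c$ is an invariant linear form. By complete reducibility there is an invariant solution with $c=1$. Its coefficients lie in $\mathbb C(s)$.

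In this $P$ substitute $x_i=\alpha_i\mathrm{Ai}(s+a_i)+\beta_i\mathrm{Bi}(s+a_i)$ and $y_i=x_i'$. Let $g(s)$ be the coefficient of $\alpha_j\beta_j\alpha_k\beta_k$. By (9), $g'$ is a positive multiple of

$$(\mathrm{AiBi})(s+a_j)\,(\mathrm{AiBi})(s+a_k)\sim\frac1{4\pi^2s}.$$

So $g$ is asymptotic to a positive multiple of $\log s$. But in each term of $g$ the exponential factors of the Airy functions cancel, so $g$ has an asymptotic expansion in descending powers of $s^{1/2}$. This contradiction shows that $G_3=\Gamma_3$.

**The general case.** For $h=x_k^2x_jy_j$ and a monomial $x^e$ we have $X_hx^e=e_jx_k^2x^e$. So for even $d\ge2$ the Poisson brackets of $\mathcal P_4$ with $\mathcal P_d$ span a submodule of $\mathcal P_{d+2}$ containing all its monomials in $x$ alone. That submodule is therefore $\mathcal P_{d+2}$.

Let $N\ge3$ and let $\mathfrak n$ be the nilpotent Lie algebra of the kernel of $\Gamma_N\to\Gamma_1$. We have just shown that $\mathfrak n/[\mathfrak n,\mathfrak n]=\mathcal P_4$. By the case $N=3$, the subalgebra $\mathfrak n\cap\mathrm{Lie}\,G_N$ maps onto this quotient, and so it is all of $\mathfrak n$. ∎

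We apply this to families of solutions. Let $\mathcal A$ be a finite-dimensional commutative $\mathbb C$-algebra with unit. Let $S_{\mathcal A}$ be the ring of polynomials on the vector space $\mathcal A^{2m}$ with coefficients in $\mathbb C(s)$, and let $\mathfrak m$ be the ideal of those without constant term. Polynomial maps and vector fields on $\mathbb C^{2m}$ can be evaluated at points of $\mathcal A^{2m}$. In this way $\delta$ and the $X_h$ become derivations of $S_{\mathcal A}$, the group $\Gamma_N$ acts on $S_{\mathcal A}/\mathfrak m^{N+1}$, and (8) still holds.

**Proposition 2.** *If $\mathfrak p\subset\mathfrak m$ is a prime ideal of $S_{\mathcal A}$ with $\delta\mathfrak p\subset\mathfrak p$, then $X_h\mathfrak p\subset\mathfrak p$ for every $h\in\mathcal P$.*

*Proof.* Write $S_{\mathcal A}/\mathfrak m^{N+1}=\mathbb C(s)\otimes T$, where $T$ is the space of complex polynomials of degree at most $N$. Let $J\subset L_N\otimes T$ be the $L_N$-span of the image of $\mathfrak p$.

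By (8), the subspace $J\circ\Phi$ is closed under differentiation of coefficients. Its reduced echelon basis is therefore constant, so $J\circ\Phi=L_N\otimes U$ for some $U\subset T$. Both $J$ and $L_N\otimes U$ are Galois invariant, so $U\circ g_\sigma=U$ for all $\sigma$. By Proposition 1, $U$ is invariant under $\Gamma_N$. Since $\Phi\in\Gamma_N(L_N)$, it follows that $J=L_N\otimes U$.

The image of $\mathfrak p$ is thus $\mathbb C(s)\otimes U$, and $X_h\mathfrak p\subset\mathfrak p+\mathfrak m^{N+1}$ for every $N$. Krull's intersection theorem in the domain $S_{\mathcal A}/\mathfrak p$ gives $\bigcap_N(\mathfrak p+\mathfrak m^{N+1})=\mathfrak p$. ∎

## IV. Algebraic independence

An *$n$-arc* will mean a polynomial $\gamma(t)=\gamma_0+\dots+\gamma_nt^n$, with coefficients in a differential extension field of $\mathbb C(s)$, which solves (4) modulo $t^{n+1}$. A *coordinate subspace* is a sum of some of the $(x_j,y_j)$-planes.

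We need a remark on interpolation. Take finitely many points, over a field $F\supset\mathbb C$, in distinct $\Sigma$-orbits. Let $Z_i$ be the smallest coordinate subspace containing the $i$th point. Then *the jets of $h|_{Z_i}$ at these points, to any finite order, can be prescribed arbitrarily with $h\in F\otimes\mathcal P$.* Indeed, extend each jet so that it is independent of the remaining coordinates. It is then invariant under the stabilizer of its point. Transport it over the orbit, interpolate by a polynomial, and average over $\Sigma$. Note also that on $Z_i$ the field $X_h$ is the Hamiltonian field of $h|_{Z_i}$, by $\Sigma$-invariance.

**Proposition 3.** *Let $n\ge1$, and let $\gamma^{(1)},\dots,\gamma^{(r)}$ be $n$-arcs whose coefficients generate the field $F$ over $\mathbb C(s)$. Assume that:*

1. *the points $\gamma_0^{(i)}$ lie in distinct $\Sigma$-orbits, and each $\gamma^{(i)}_1\ne0$;*
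2. *each $\gamma^{(i)}$ lies in the smallest coordinate subspace $Z_i$ containing $\gamma_0^{(i)}$;*
3. *every polynomial relation over $\mathbb C(s)$ among the coefficients has zero constant term.*

*Then $\operatorname{trdeg}F=(n+1)\sum\dim Z_i$.*

*Proof.* The upper bound follows from assumption 2. For the lower bound take $\mathcal A=(\mathbb C[t]/t^{n+1})^r$. The ideal of relations satisfies the hypotheses of Proposition 2, so each $X_h$ induces a derivation of $F$ over $\mathbb C(s)$. The space of all such derivations has dimension $\operatorname{trdeg}F$. It therefore suffices to show that, for $h\in F\otimes\mathcal P$, the vectors $X_h(\gamma^{(i)}(t))$ in $Z_i$ can be prescribed arbitrarily modulo $t^{n+1}$.

Since $\gamma_1^{(i)}\neq0$, there are formal coordinates $u_1,u_2,\dots$ on $Z_i$ in which $\gamma^{(i)}(t)=(t,0,\dots,0)$. Along this curve any covector field $\sum\alpha_k(t)\,du_k$ is the differential of

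$$\int_0^{u_1}\alpha_1+\sum_{k\ge2}\alpha_k(u_1)u_k.$$

The remark on interpolation finishes the proof. ∎

*Proof of Theorem 1.* Take distinct pairs $(I_i,\lambda_i)$, $1\le i\le r$, and form the system (4) with all their end-points. The solution belonging to $I_i$, extended by zero, solves this larger system. Expanding it at $\lambda=\lambda_i-t$ gives an $n$-arc $\gamma^{(i)}$.

By (3), $Z_i$ is the sum of the planes belonging to the end-points of $I_i$, and $\gamma_1^{(i)}\ne0$. Also the $\Sigma$-orbit of $\gamma_0^{(i)}$ determines both $I_i$ and $\lambda_i$. Assumption 3 holds because all the coefficients decay faster than any nonzero rational function. So Proposition 3 gives the independence of the $\partial^l_\lambda q_j$ and $\partial_\lambda^lq_j'$ for $l\le n$, and $n$ is arbitrary.

Suppose the determinants $D_i$ were algebraically dependent over $F$. Their logarithmic derivatives lie in $F$. So by the Kolchin–Ostrowski theorem [12], some product $g=\prod D_i^{e_i}$, with integers $e_i$ not all zero, lies in $F$.

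Give the $x$-coordinates of the arcs weight 1, the $y$-coordinates weight 2, and $s$ weight 0. The degree of a rational function is that of its numerator minus that of its denominator. By (4), differentiation raises this weighted degree by at most 1. But by (5), $g'/g=\sum e_iR(\gamma_0^{(i)})$ has degree 4. This proves the first assertion. The second follows from it and (7), since $\theta\ne0$. ∎

## V. The order of the O.D.E.'s

We now prove Theorem 2. Fix $I$ and the function $f$ of (2). Let $\gamma$ be the curve of Section II truncated at degree $n$, and let $F$ be the field of its coefficients. Series in $t$ are taken modulo $t^{n+1}$. By Theorem 1, $F$ is the fraction field of $S_{\mathcal A}$ for $\mathcal A=\mathbb C[t]/t^{n+1}$, and $E_0$ is transcendental over $F$. By (7), $f/E_0$ is a nonzero element of $F$.

Let $\mathcal N$ be the $F$-space of derivations $\nu$ of $F$ which vanish on $\mathbb C(s)\langle f'/f\rangle$. Then

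$$\operatorname{order}f=2m(n+1)+1-\dim\mathcal N.\tag{10}$$

We identify $\nu$ with the vector field $\xi(t)=\nu\gamma(t)$ along the arc. We extend $\nu$ to $F(E_0)$ by requiring $\nu f=0$, and put $c=\nu E_0/E_0\in F$. The extension kills every $f^{(i)}$.

Define the linear form $\ell$ by $\ell(t^l)=c_l$, and put $P_i=(\delta+R)^i1\in\mathbb C[s,x,y]$. Then (5) gives

$$f^{(i)}=\ell\big(D(t)\,P_i(\gamma(t))\big).\tag{11}$$

**Step 1: an invariance of $\mathcal N$.** Apply Proposition 2 to the algebra $\mathcal A[\varepsilon]/\varepsilon^2$, whose general point is $\gamma+\varepsilon\xi$. Its polynomial ring is $S_{\mathcal A}[\xi]$, and the map $\psi\mapsto d\psi(\xi)$ commutes with $\delta$ and with each $X_h$.

The linear forms $d\psi(\xi)$, for $\psi\in\mathbb C(s)\langle f'/f\rangle$, generate a $\delta$-stable prime ideal of $F[\xi]$ whose zero set is $\mathcal N$. Its intersection with $S_{\mathcal A}[\xi]$ vanishes at $\xi=0$, so lies in $\mathfrak m$. By Proposition 2 the ideal is stable under $X_h$. Thus $\nu X_h\psi=0$ for $\nu\in\mathcal N$, which means that $[\nu,X_h]\in\mathcal N$.

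Now let $h=\sum b_ih_i$, with $b_i\in F$ and $h_i\in\mathcal P$, and suppose $dh$ vanishes along $\gamma$ modulo $t^{n+1}$. Then $\sum b_iX_{h_i}$ is the zero derivation of $F$. So $\sum b_i[\nu,X_{h_i}]$ corresponds to the field $\xi^h$ defined by

$$\omega(\xi^h,\cdot)=\operatorname{Hess}h(\gamma(t))\,(\xi,\cdot).$$

Thus *$\xi\in\mathcal N$ implies $\xi^h\in\mathcal N$.* By interpolation, $h$ may be any formal series at $\gamma_0$ with $dh(\gamma(t))=O(t^{n+1})$. For such $h$ the Hessian may be computed in any coordinates. We use this in two ways.

(A) *If some $\xi\in\mathcal N$ has $\xi(0)\ne0$, then $t^nv\in\mathcal N$ for all $v\in F^{2m}$.*

Take $h$ homogeneous of degree $n+2$ about $\gamma_0$. Then

$$\omega(\xi^h,\cdot)=\frac{t^n}{n!}\,d\big(\partial_{\gamma_1}^n\partial_{\xi(0)}h\big),$$

where $\partial_{\gamma_1}^n$ is omitted if $n=0$. The nonzero constant-coefficient operator appearing here maps the forms of degree $n+2$ onto the linear forms.

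(B) *If $n\ge1$ and some $\xi\in\mathcal N$ is not tangent to $\gamma$, then $t^n\gamma_1\in\mathcal N$.*

Use coordinates $(u_1,\tilde u)$ in which $\gamma(t)=(t,0)$. The $\tilde u$-component of $\xi$ is $t^rw+\cdots$ with $w\neq0$ and $r\le n$. Take $h=\frac12u_1^{n-r}B(\tilde u,\tilde u)$ with $B$ symmetric. Then $\omega(\xi^h,\cdot)=t^nB(w,\cdot)$. Here $B(w,\cdot)$ can be any covector annihilating $\gamma_1$, in particular $\omega(\gamma_1,\cdot)$.

**Step 2: the case $n=0$.** If $\mathcal N\neq0$, then by (A) it contains every derivation over $\mathbb C(s)$. This is impossible, since $f'/f=R$ depends on $x$ and $y$. So $\mathcal N=0$, and Theorem 2 holds for $n=0$. Equivalently, the $dP_i$ span the cotangent space at $\gamma_0$. From now on $n\ge1$.

**Step 3: the fields $t^nv$.** Suppose $\xi=t^nv\in\mathcal N$ and $c=0$. By (7), $\nu E_l=0$ for $l<n$. Then $\nu f=0$ gives $\nu E_n=0$. So (11) gives $c_nE_0\,dP_i(v)=0$ for all $i$, and $v=0$ by Step 2.

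Since $c$ depends linearly on $\xi$, *the fields $t^nv$ in $\mathcal N$ form a space of dimension at most one.* By (A), every $\xi\in\mathcal N$ has $\xi(0)=0$.

**Step 4: the tangent fields.** Consider any derivation $\nu$ of $F(E_0)$ over $\mathbb C(s)$ with $\nu E_0=cE_0$ and $\xi=\varphi\dot\gamma$. Here $\varphi=\varphi_1t+\dots+\varphi_nt^n$, and $c$ and the $\varphi_r$ lie in $F$. Modulo $t^n$,

$$\nu\,\theta_\gamma(\dot\gamma)=\partial_t\,\theta_\gamma(\xi)+d\theta(\xi,\dot\gamma)=\partial_t\big(\varphi\,\theta_\gamma(\dot\gamma)\big).$$

So (6) gives $\nu D=cD+\varphi\dot D$, and (11) gives

$$\nu f^{(i)}=\sum_{l=0}^nb_lE_l^{(i)},\qquad b_l=c\,c_l+l\sum_{r=1}^n\varphi_r\,c_{l+r-1},$$

where $c_l=0$ for $l>n$. By Theorem 1 the Wronskian of $E_0,\dots,E_n$ is nonzero. So $\nu$ kills all the $f^{(i)}$ exactly when all the $b_l$ vanish.

The equation $b_0=0$ reads $c\,c_0=0$. Since $c_n\ne0$, the equations $b_n=0,\dots,b_1=0$ determine $\varphi_1=-c/n,\varphi_2,\dots,\varphi_n$ in turn as multiples of $c$. Hence *the tangent fields in $\mathcal N$ form a space of dimension $0$ if $c_0\ne0$ and $1$ if $c_0=0$, and a nonzero one has $\varphi_1\ne0$.*

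**Step 5: there are no other fields.** Suppose $\xi\in\mathcal N$ is not tangent. By (B), $t^n\gamma_1=t^n\dot\gamma$ lies in $\mathcal N$. If $n\ge2$, this contradicts Step 4. If $n=1$, then $\xi=tv$ with $v$ independent of $\gamma_1$, which contradicts Step 3. So $\mathcal N$ consists of tangent fields, and Theorem 2 follows from (10). ∎

We record a by-product. Every $\nu\in\mathcal N$ kills $\gamma_0$ and, if $n\geq1$, multiplies $\gamma_1$ by a scalar. Therefore:

(C) *The coordinates of $\gamma_0$, and for $n\ge1$ the ratios of the coordinates of $\gamma_1$, are algebraic over $\mathbb C(s)\langle f\rangle$.*

## VI. Painlevé formulas

We keep the solution $\gamma_0$, whose $2m$ coordinates are independent over $\mathbb C(s)$, but now allow other arcs through it. *If $\gamma$ is any $n$-arc starting at $\gamma_0$ with $\gamma_1\ne0$, then*

$$\operatorname{trdeg}\mathbb C(s)(\gamma_0,\dots,\gamma_n)\ge2m(n+1)-1.\tag{12}$$

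To see this, adjoin a transcendental constant $\kappa$ and consider the arc $\gamma(\kappa t)$. Setting $\kappa=0$ in a relation among its coefficients gives a relation for $\gamma_0$ alone, which must be trivial. So the original relation has zero constant term, and Proposition 3 applies.

Arcs can be produced as follows. Let $M\subset B$ be differential fields containing $\mathbb C(s)$. Suppose $B$ contains the coordinates of $\gamma_0$ and has a transcendence basis $b_1,\dots,b_d$ over $M$. Take indeterminates $b_{il}$, $1\le l\le n$. Taylor's formula gives an $M$-algebra homomorphism

$$\iota:B\to B[b_{il}][t]/t^{n+1},\qquad\iota b_i=b_i+\sum_lb_{il}t^l,$$

which is the identity modulo $t$. Define the derivatives of the $b_{il}$ by $(\iota b_i)'=\iota(b_i')$. The map $b\mapsto(\iota b)'-\iota(b')$ is a derivation along $\iota$ which vanishes on $M$ and on the $b_i$, so it is zero. Hence $\iota\gamma_0$ is an $n$-arc.

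**Proposition 4.** *Let $M$ be a differential field of finite transcendence degree over $\mathbb C(s)$, lying with $\gamma_0$ in a common differential field.*

*(i) The transcendence degree of $M(\gamma_0)$ over $M$ is $0$ or $2m$.*

*(ii) Suppose $m=1$ and the coordinates of $\gamma_0=(x,y)$ are independent over $M$. Then the equation $w'+w^2=s+a_1+6x^2$ has no solution algebraic over $M(x,y)$.*

(Part (i) is what model theorists call minimality. For its connection with the independence of several solutions see [13].)

*Proof.* (i) Suppose the degree is $d>0$. Take $B=M(\gamma_0)$, with the $b_i$ chosen among the coordinates of $\gamma_0$. Then (12), applied to $\iota\gamma_0$, gives

$$2m(n+1)-1\le\operatorname{trdeg}M+d(n+1)$$

for all $n\ge1$. So $d=2m$.

(ii) Suppose $w$ is such a solution. Take $B=M(x,y,w)$ with basis $x,y$, and write $x(t)=\iota x$ and $y(t)=\iota y$. Put $\eta=\dot y(t)-(\iota w)\,\dot x(t)$ modulo $t^n$. By (4) and the equation for $w$, we have $\eta'=-(\iota w)\eta$. So the coefficients of $\eta$ generate a differential ideal of $B[b_{il}]$.

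Setting these coefficients to zero expresses the $n$ new coefficients of $y(t)$, in turn, as polynomials in those of $x(t)$. The quotient is therefore a polynomial ring over $B$ in $n$ variables. Over its fraction field we have an $n$-arc with $\gamma_1\neq0$. Now (12) gives $2n+1\le\operatorname{trdeg}M+2+n$, which is false for large $n$. ∎

*Proof of Theorem 3(a).* We show by induction that the coordinates of $\gamma_0$ are independent over each $M_i$. A step of transcendence degree less than $2m$ cannot make them all algebraic. So by Proposition 4(i) it preserves their independence.

Suppose instead that $M_{i+1}=M_i(z)$, where the vector $z$ satisfies $z'=Az$. (An inhomogeneous system becomes homogeneous on adding one component.) Adjoin to $M_{i+1}(\gamma_0)$ a square matrix $Y$ of indeterminates, with $Y'=AY$. The coordinates of $\gamma_0$ remain independent over $M_i(Y)$. The entries of $Y^{-1}z$ are constants. Adjoining them one at a time gives differential extensions of transcendence degree at most $1<2m$, and these preserve independence. The resulting field contains $M_{i+1}$.

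This completes the induction. By (C), $f\notin M_r$. ∎

*Proof of Theorem 3(b).* For $m=1$ and $n=0$ the formula is (1). For $m\ge2$ part (a) applies, since every step in a Painlevé formula has transcendence degree at most 2.

Let $m=1$ and $n\ge1$, and suppose $f$ has a Painlevé formula. Then $f$ lies in a Liouvillian extension of a compositum $M$ of finitely many differential fields $M^{(i)}$, each of transcendence degree at most 2.

Let $M^\circ$ be the compositum of a maximal subfamily over which $x$ and $y$ remain independent. If $M^{(i)}$ is outside this subfamily, Proposition 4(i) shows that $x$ and $y$ are algebraic over $M^\circ M^{(i)}$. Counting transcendence degrees, we see that $M^{(i)}$ is algebraic over $M^\circ(x,y)$. Thus $M(x,y)$ is algebraic over $M^\circ(x,y)$.

The nonzero function $\psi=\partial_\lambda q|_{\lambda=1}$ satisfies

$$\psi''=(s+a_1+6x^2)\psi.$$

By (C), $\psi'/\psi$ is algebraic over $\mathbb C(s)\langle f\rangle$. So $\psi$ is Liouvillian over $M(x,y)$. A linear equation with a nonzero Liouvillian solution has one whose logarithmic derivative is algebraic over the coefficient field [8, §1.5]. That logarithmic derivative is algebraic over $M^\circ(x,y)$ and solves the equation of Proposition 4(ii), a contradiction. ∎
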